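\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{A Crowd at Every Vertex: A Short Proof that Fair Facility Location Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jung, Kannan, and Lutz call a placement of $k$ facilities among $n$ people $\alpha$-fair if nobody travels more than $\alpha$ times the radius of the smallest ball around her that holds $n/k$ people. They proved that a 2-fair placement can always be found efficiently, and that deciding whether a 1-fair placement exists is NP-complete.

We give a simpler proof of the NP-completeness theorem. In the classical reduction from vertex cover to dominating set, we replace each vertex by a crowd of copies. One inequality then shows that every radius equals 1, so that fairness is the same as domination. The proof covers all factors $1\leq\alpha<2$. We also include the known proof of 2-fairness, which we have not been able to simplify.
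\end{abstract}

\section{Introduction}

A three-mile trip to a clinic is long in a city and short in the countryside. To put the two on a common scale, Jung, Kannan, and Lutz~\cite{JKL} measure each person's trip against her \emph{neighborhood radius}, the distance within which she can find one facility's share of the population. A placement is $\alpha$-fair if no trip exceeds $\alpha$ times this radius. For each fixed $\alpha\geq1$, this raises a decision problem:

\begin{description}
\item[$\alpha$-Fairness:] Given the pairwise distances among $n$ points and an integer $1\leq k\leq n$, is there an $\alpha$-fair way to designate at most $k$ of the points as centers?
\end{description}

There are two theorems in~\cite{JKL}. The first says that a greedy algorithm always succeeds when $\alpha=2$, and it takes a few lines to prove. The second says that the problem is NP-complete when $\alpha=1$, and it has the longest proof in that paper. The difficulty is that a reduction cannot prescribe the radii, since they are determined by $k$ and by the population. Our contribution is a simpler way around this difficulty.

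This note contains the following:

\begin{itemize}
\item A short proof that $\alpha$-Fairness is NP-complete for $\alpha=1$, and for every rational $\alpha$ with $1\leq\alpha<2$ (Theorem~\ref{thm:hard}). The only result it quotes is the NP-hardness of vertex cover.
\item As a by-product, another proof of the fact from~\cite{JKL} that the factor 2 cannot be improved (Corollary~\ref{cor:tight}).
\item For completeness, the known proof that the greedy algorithm is 2-fair (Theorem~\ref{thm:two}). We claim neither novelty nor simplification for this theorem.
\end{itemize}

\section{Defining Neighborhoods and Fairness}

Let $P$ be a collection of $n$ points in a metric space $(X,d)$, counted with multiplicity, and let $1\leq k\leq n$ be an integer. Write $B_r(i)$ for the points of $P$ at distance at most $r$ from $i$, and $d(i,S)$ for $\min_{s\in S}d(i,s)$. The \emph{neighborhood radius} of $i\in P$ is
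\[NR(i)=\min\{r\geq0:|B_r(i)|\geq n/k\}\,.\]
For $\alpha\geq1$, a nonempty set $S\subseteq P$ of at most $k$ centers is \emph{$\alpha$-fair} if
\[d(i,S)\leq\alpha\cdot NR(i)\quad\text{for all }i\in P\,.\]
This is the definition of~\cite{JKL} with the denominators cleared.

A \emph{vertex cover} of a graph is a set of vertices that meets every edge. A \emph{dominating set} is a set of vertices that has a member within distance 1 of every vertex. We use Karp's theorem~\cite{Karp} that it is NP-hard to decide, given a graph $G$ and an integer $k$, whether $G$ has a vertex cover of size at most $k$.

A classical reduction turns vertex cover into domination: make the vertices of $G$ into a clique, and for each edge of $G$ add a point adjacent to its two ends. Constructions of this kind show that domination is hard in split graphs~\cite{Bertossi,CP}, and domination in turn gives the hardness of ordinary $k$-center~\cite{HN}. As it stands, however, this reduction does not work for fairness.

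\begin{example}[The complete graph]\label{ex:complete}
Apply the reduction to $G=K_5$ with $k=3$, and use the graph metric. There are 15 points, so a neighborhood must hold 5 of them. Each point of the clique has neighborhood radius 1. The unit ball around an edge point holds only 3 points, so its neighborhood radius grows to 2. One center in the clique is therefore 1-fair, although $K_5$ has no vertex cover of size 3.
\end{example}

The unit balls in this example are too thinly populated. We will fill them by the familiar device of copying vertices.

\section{Theoretical Results}

We first recall why $\alpha=2$ is always attainable, and then turn to $1\leq\alpha<2$.

\subsection{The 2-Fair Algorithm}

The algorithm \textsc{2FairKCenter} of~\cite{JKL} can be run as a single scan. Start with $S=\emptyset$, visit the points in nondecreasing order of neighborhood radius, and add $i$ to $S$ if
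\[d(i,s)>NR(i)+NR(s)\quad\text{for every $s$ already in $S$.}\]
Essentially the same procedure appears in the work of Chan, Dinitz, and Gupta~\cite{CDG} on density nets. Bajpai, Chakrabarty, Chekuri, and Negahbani~\cite{BCCN} identified it with Plesn\'ik's earlier algorithm for weighted $k$-center~\cite{Plesnik}. The argument below is the standard one.

\begin{theorem}[\cite{CDG,JKL}]\label{thm:two}
On every instance in every metric space, this scan returns a 2-fair set of at most $k$ centers.
\end{theorem}

\begin{proof}
If $i$ is passed over, then some earlier center $s$ has $d(i,s)\leq NR(i)+NR(s)\leq2\,NR(i)$. By the triangle inequality, the balls $B_{NR(s)}(s)$ for $s\in S$ are pairwise disjoint. Each holds at least $n/k$ of the $n$ points, so $|S|\leq k$.
\end{proof}

\subsection{NP-Completeness}

The case $\alpha=1$ of the next statement is the hardness theorem of~\cite{JKL}.

\begin{theorem}\label{thm:hard}
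For every rational $\alpha$ with $1\leq\alpha<2$, the problem $\alpha$-Fairness is NP-complete, even when $P$ is the vertex set of a connected graph under the graph metric.
\end{theorem}

\begin{proof}
The problem is in NP, since we can compute the radii by sorting and then check a proposed set $S$.

Let $G=(V,E)$ and $k$ be an instance of vertex cover. Discarding trivial cases, take $E\neq\emptyset$ and $1\leq k\leq|V|$. We may also assume that $2k>|V|$. Indeed, adding a vertex adjacent to all others preserves the independence number, and so raises the minimum size of a vertex cover by exactly one. We can do this $|V|$ times, raising $k$ by one each time.

Let $m=|E|$. The population $P$ consists of $m$ copies of each vertex and one point for each edge. Join all the copies into a single clique, join each edge point to all copies of its two ends, and give $P$ the graph metric (Figure~\ref{fig:crowds}). This takes polynomial time. Since $n=m(|V|+1)$ and $k<|V|+1\leq2k$, we have
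\begin{equation}\label{eq:share}
1<n/k\leq2m\,.
\end{equation}
A ball of radius less than 1 holds one point. A ball of radius 1 holds all copies of at least two vertices, and hence at least $2m$ points. By~\eqref{eq:share}, every neighborhood radius is 1. As distances are integers, a set of at most $k$ centers is $\alpha$-fair exactly when it dominates $P$.

Given a vertex cover of size at most $k$, take one copy of each of its members. These dominate the clique and every edge point. Conversely, given a dominating set of size at most $k$, replace each copy by its original vertex and each edge point by one of its ends. Every edge point was dominated by itself or by a copy of one of its ends, so the result is a vertex cover of size at most $k$.
\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[dot/.style={draw,fill,circle,inner sep=0pt,minimum size=5pt}]
\draw[dashed,rounded corners] (-0.6,-0.8) rectangle (6.2,0.4);
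\foreach \v/\x in {a/0,b/2.5,c/5}{
  \node[dot] (\v1) at (\x,0) {};
  \node[dot] (\v2) at (\x+0.6,0) {};
  \node at (\x+0.3,-0.45) {$\v$};
}
\node[dot,label=above:$ab$] (e) at (1.55,1.4) {};
\node[dot,label=above:$bc$] (f) at (4.05,1.4) {};
\foreach \p in {a1,a2,b1,b2}{\draw[thick] (e)--(\p);}
\foreach \p in {b1,b2,c1,c2}{\draw[thick] (f)--(\p);}
\end{tikzpicture}
\caption{The population built from the path $abc$. The points in the dashed box form a clique. With $k=2$, every unit ball holds at least $n/k=4$ points.}\label{fig:crowds}
\end{figure}

Returning to Example~\ref{ex:complete}, we recover the tightness of Theorem~\ref{thm:two}.

\begin{corollary}[\cite{JKL}]\label{cor:tight}
There is an instance that has no $\alpha$-fair set of centers for any $1\leq\alpha<2$.
\end{corollary}

\begin{proof}
Apply the construction to $G=K_5$ and $k=3$. Here $2k>|V|$, and every vertex cover has at least four vertices.
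\end{proof}

For comparison, the proof in~\cite{JKL} starts from a dominating set instance with $N$ vertices and budget $k$, where $N-k$ is assumed even. It attaches two pendant vertices to each vertex, adds $\frac32(N-k)$ disjoint 4-cycles, and changes the budget to $3N-2k$, so that there are exactly three points per center. It then finds the radii of three kinds of points, checks fairness for each kind, and shows that the 4-cycles absorb all the added centers. That reduction also works for every $1\leq\alpha<2$, although it is stated only for $\alpha=1$.

Our proof shares with it the passage through domination and the closing step of moving centers back to the original vertices. The saving lies in between. After the normalization $2k>|V|$, the ratio $n/k$ needs no tuning, so the two gadgets, the parity condition, and the count of forced centers are all unnecessary. Inequality~\eqref{eq:share} determines every radius at once.

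\section{Conclusion}

Once each vertex is replaced by a crowd, the classical reduction from vertex cover to dominating set proves that fair facility location is NP-complete. The price is a larger population: our ratio $n/k$ grows with the input, whereas the instances of~\cite{JKL} have $n/k=3$. Both reductions use graph metrics, and neither addresses the complexity of the problem in the Euclidean plane.

\begin{thebibliography}{9}

\bibitem{BCCN}
T.~Bajpai, D.~Chakrabarty, C.~Chekuri, and M.~Negahbani.
Revisiting priority $k$-center: Fairness and outliers.
In \emph{Proceedings of ICALP}, 2021. arXiv:2103.03337.

\bibitem{Bertossi}
A.~A. Bertossi.
Dominating sets for split and bipartite graphs.
\emph{Information Processing Letters}, 19:37--40, 1984.

\bibitem{CDG}
T.-H.~H. Chan, M.~Dinitz, and A.~Gupta.
Spanners with slack.
In \emph{Proceedings of ESA}, 2006.

\bibitem{CP}
D.~G. Corneil and Y.~Perl.
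Clustering and domination in perfect graphs.
\emph{Discrete Applied Mathematics}, 9:27--39, 1984.

\bibitem{HN}
W.-L. Hsu and G.~L. Nemhauser.
Easy and hard bottleneck location problems.
\emph{Discrete Applied Mathematics}, 1:209--215, 1979.

\bibitem{JKL}
C.~Jung, S.~Kannan, and N.~Lutz.
A center in your neighborhood: Fairness in facility location.
arXiv:1908.09041, 2019. Conference version in \emph{Proceedings of FORC}, 2020.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{Plesnik}
J.~Plesn\'ik.
A heuristic for the $p$-center problem in graphs.
\emph{Discrete Applied Mathematics}, 17:263--268, 1987.

\end{thebibliography}

\end{document}
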